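\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Orthonormal bases of the Gaussian RKHS]{Orthonormal bases of Gaussian
Reproducing Kernel Hilbert Spaces without analytic continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the main theorem of \cite{Minh2012}, which
provides an orthonormal basis, with arbitrary center, for the Gaussian RKHS on
any set with non-empty interior. Orthonormality comes from differentiating the
kernel, completeness from equality in Bessel's inequality, and a change of
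center takes the place of analytic continuation.
\end{abstract}

\maketitle

\section{Main Results}\label{section:results}

\begin{notation}
Fix $\sigma>0$, and put $\lambda=2/\sigma^2$ and
$K(x,t)=\exp(-\|x-t\|^2/\sigma^2)$. For $X\subset\R^n$, the reproducing kernel
Hilbert space (RKHS) $\HK(X)$ is the Hilbert space of real functions on $X$
that contains $K_x=K(\cdot,x)$ and satisfies $f(x)=\la f,K_x\ra_K$ for all
$x\in X$ and $f\in\HK(X)$; see \cite{Aronszajn}. In particular, norm convergence
implies pointwise convergence. The letters $\alpha,\beta$ range over
$\{0,1,2,\dots\}^n$, with $|\alpha|=\sum_j\alpha_j$,
$\alpha!=\prod_j\alpha_j!$ and $x^\alpha=\prod_jx_j^{\alpha_j}$.
\end{notation}

\begin{theorem}[Minh]\label{theorem:main}
Suppose that $X\subset\R^n$ has an interior point. For every $c\in\R^n$, the
functions
\begin{equation}\label{equation:basis}
\phi_{\alpha,c}(x)=\sqrt{\frac{\lambda^{|\alpha|}}{\alpha!}}\;
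e^{-\|x-c\|^2/\sigma^2}(x-c)^\alpha
\end{equation}
form an orthonormal basis of $\HK(X)$. Consequently $\dim\HK(X)=\infty$,
\begin{equation}\label{equation:space}
\HK(X)=\Big\{f=e^{-\|x-c\|^2/\sigma^2}\sum_\alpha w_\alpha(x-c)^\alpha\;:\;
\sum_\alpha\frac{\alpha!}{\lambda^{|\alpha|}}\,w_\alpha^2<\infty\Big\},
\end{equation}
the coefficients are determined by $f$, and if $f$ and $g$ have coefficients
$w_\alpha$ and $v_\alpha$, then
\begin{equation}\label{equation:product}
\la f,g\ra_K=\sum_\alpha\frac{\alpha!}{\lambda^{|\alpha|}}\,w_\alpha v_\alpha .
\end{equation}
\end{theorem}

\begin{remark}
This is Theorem 1 of \cite{Minh2012}, where $\alpha!$ is written as
$k!/C^k_\alpha$, with $k=|\alpha|$ and $C^k_\alpha$ the multinomial
coefficient. The case $c=0$ is due to Steinwart, Hush and Scovel
\cite{SHS2006} and was proved again in \cite{Minh2010}.
\end{remark}

The proof also yields the following known fact (see \cite{SHS2006} and
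\cite[Section 4.4]{SC2008}). Its last assertion is Corollary 1 of
\cite{Minh2012}.

\begin{corollary}\label{corollary:restriction}
If $X$ has an interior point, then $f\mapsto f|_X$ is a unitary map from
$\HK(\R^n)$ onto $\HK(X)$. In particular, $e^{-\|x-c\|^2/\sigma^2}$ has norm $1$
in $\HK(X)$, whether or not $c\in X$.
\end{corollary}

The earlier proofs known to us construct a candidate space and then identify it
with $\HK(X)$. In \cite{SHS2006} the candidate is derived from a space of entire
functions on $\C^n$. In \cite{Minh2010,Minh2012} it is the right side of
\eqref{equation:space}, with \eqref{equation:product} taken as a definition.
The most economical version uses the feature map
$x\mapsto(\phi_{\alpha,c}(x))_\alpha\in\ell^2$. Besides the expansion of $K$,
even that version needs three results:
\begin{enumerate}
\item[(a)] an identification theorem, either the uniqueness of the RKHS or its
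description by a feature map \cite[Theorem 4.21]{SC2008};
\item[(b)] the uniqueness of the coefficients of a power series in $n$
variables;
\item[(c)] analytic continuation, that is, the analyticity of such a series away
from its center together with the identity theorem, to pass from vanishing on
$X$ to vanishing near $c$.
\end{enumerate}
Once these are granted, that proof is short too. The simplification offered here
is that all three can be dropped. We work from the definition of $\HK(X)$, using
only the mean value theorem, the exponential series and orthonormal expansions.
Uniqueness of the coefficients and unique continuation from $X$ to $\R^n$ become
conclusions.

\begin{remark}
Items (b) and (c) are left implicit in \cite{Minh2012}, which notes only that
the monomials are distinct on $X$. More is needed for \eqref{equation:product}
to be well defined. On $X=\Z\subset\R$ the monomials are even linearly
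independent, yet $e^{-x^2/\sigma^2}\sin\pi x$ vanishes on $X$, while its
coefficients at $c=0$ satisfy
$\sum_kk!\,\lambda^{-k}w_k^2=\sinh(\pi^2/\lambda)\in(0,\infty)$.
\end{remark}

\begin{remark}
Proving that difference quotients converge by examining their inner products, as
in Step 1 below, is Lo\`eve's argument for mean-square derivatives
\cite{Loeve}. For derivatives of kernels in an RKHS, see
\cite[Lemma 4.34]{SC2008} and \cite{Zhou2008,EGR2026}. Karvonen, Cockayne,
Tronarp and S\"arkk\"a \cite{KCTS} use the fact that the mixed derivatives of a
power series kernel at its center form a diagonal matrix, but they quote the
description of the RKHS from \cite{Minh2010}. What we have not seen elsewhere is
the use of these ideas to prove Theorem \ref{theorem:main}, and the change of
center in Step 3, which removes (c).
\end{remark}

\section{Proofs of Main Results}\label{section:proofs}

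\subsection{Difference Quotients and the Basis of the Gaussian RKHS}
The difference quotient with step $h>0$ in the $j$th variable sends a function
$F$ to $(F(\cdot+he_j)-F)/h$. We recall one fact from calculus.

\begin{lemma}\label{lemma:quotient}
Let $F$ be a smooth real function on $\R^N$. The value at $0$ of an iterated
difference quotient of $F$ tends to the corresponding partial derivative of $F$
at $0$ as the steps, which need not be equal, tend to $0$.
\end{lemma}

\begin{proof}
Difference quotients commute with partial derivatives. Applying the mean value
theorem once for each quotient, we find that the value equals that derivative at
a point whose distance from $0$ is at most the sum of the steps.
\end{proof}

For a scalar or vector valued $F$ defined near $0\in\R^n$, let $D_h^\alpha F$ be
the value at $0$ of the quotient with step $h$ taken $\alpha_j$ times in the
$j$th variable, for each $j$. It is a finite linear combination of values of
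$F$, so $D_h^\alpha$ commutes with linear functionals.

\begin{proof}[\textbf{Proof of Theorem \ref{theorem:main} and Corollary
\ref{corollary:restriction}}]
In Steps 1 and 2 we assume that $c$ is an interior point of $X$.

\smallskip
\emph{Step 1: orthonormality.}
For $t$ near $0$, put $E_t=e^{\|t\|^2/\sigma^2}K_{c+t}\in\HK(X)$. Expanding the
square in $K$ and using the reproducing property, we get
\begin{equation}\label{equation:E}
E_t(x)=e^{-\|x-c\|^2/\sigma^2}e^{\lambda\la x-c,t\ra},
\qquad
\la E_s,E_t\ra_K=e^{\lambda\la s,t\ra}.
\end{equation}
Apply Lemma \ref{lemma:quotient} to $e^{\lambda\la s,t\ra}$ on $\R^{2n}$. As
$(h,k)\to(0,0)$,
\begin{equation}\label{equation:gram}
\la D_h^\alpha E,D_k^\beta E\ra_K\longrightarrow
\partial_s^\alpha\partial_t^\beta e^{\lambda\la s,t\ra}\big|_{s=t=0}
=\partial_s^\alpha(\lambda s)^\beta\big|_{s=0}
=\lambda^{|\alpha|}\alpha!\,\delta_{\alpha\beta}.
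\end{equation}
Taking $\beta=\alpha$ gives
$\|D_h^\alpha E-D_k^\alpha E\|_K^2\to(1-2+1)\lambda^{|\alpha|}\alpha!=0$, so
$D_h^\alpha E$ converges in $\HK(X)$ as $h\to0$. The limit can be computed
pointwise, and by \eqref{equation:E} and Lemma \ref{lemma:quotient} its value at
$x$ is
\[
\partial_t^\alpha E_t(x)\big|_{t=0}
=\sqrt{\lambda^{|\alpha|}\alpha!}\;\phi_{\alpha,c}(x).
\]
Thus $\phi_{\alpha,c}\in\HK(X)$, and \eqref{equation:gram} says that
$\la\phi_{\alpha,c},\phi_{\beta,c}\ra_K=\delta_{\alpha\beta}$.

\smallskip
\emph{Step 2: completeness.}
For $x\in X$ we have $\la K_x,\phi_{\alpha,c}\ra_K=\phi_{\alpha,c}(x)$, and
\begin{equation}\label{equation:bessel}
\sum_\alpha\phi_{\alpha,c}(x)^2
=e^{-\lambda\|x-c\|^2}\prod_{j=1}^n\sum_{m=0}^\infty
\frac{\lambda^m(x_j-c_j)^{2m}}{m!}=1=\|K_x\|_K^2 .
\end{equation}
This is equality in Bessel's inequality, so $K_x$ lies in the closed span of the
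$\phi_{\alpha,c}$. An element $f$ orthogonal to that span therefore has
$f(x)=\la f,K_x\ra_K=0$ for all $x\in X$. Hence $(\phi_{\alpha,c})_\alpha$ is an
orthonormal basis of $\HK(X)$.

\smallskip
\emph{Step 3: change of center.}
Now let $c$ be arbitrary, and choose an interior point $a$ of $X$. By Steps 1
and 2, $(\phi_{\alpha,a})_\alpha$ is an orthonormal basis both of $\HK(\R^n)$
and of $\HK(X)$. The unitary map taking the first basis to the second is
$f\mapsto f|_X$, because orthonormal expansions converge pointwise. Since $c$ is
an interior point of $\R^n$, Steps 1 and 2 also show that
$(\phi_{\alpha,c})_\alpha$ is an orthonormal basis of $\HK(\R^n)$. Its
restriction to $X$ is therefore an orthonormal basis of $\HK(X)$. This proves
the first assertion of the theorem, and the corollary.

\smallskip
The other assertions restate the first. The basis is infinite, and the elements
of $\HK(X)$ are exactly the sums $\sum_\alpha u_\alpha\phi_{\alpha,c}$ with
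$u\in\ell^2$, each for a unique $u$. These sums converge absolutely at each
point, by \eqref{equation:bessel} and the Cauchy--Schwarz inequality. The
substitution $w_\alpha=u_\alpha\sqrt{\lambda^{|\alpha|}/\alpha!}$ gives
\eqref{equation:space}, and turns Parseval's identity into
\eqref{equation:product}.
\end{proof}

\end{document}
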